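# Computational thresholds of diluted $p$-spin models: ground states with arbitrary signs and exact partition functions with random couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the two transitions of diluted $p$-spin models on random hypergraphs, $p\ge3$, are thresholds of computational complexity. Below the SAT/UNSAT threshold $\gamma_c$, Gaussian elimination finds a ground state for every choice of $\pm1$ couplings. At any $\gamma>\gamma_c$, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial algorithm does this on a fraction of the hypergraphs bounded away from zero, even with an error $N/\log^{40}N$ in the energy. We then take the couplings to be random too, with a smooth law and $O(\log N)$ digits. Exact evaluation of the partition function is trivial below $\gamma_c$ and #P-hard on average above it. For spins with three or more states, and random interactions for which leaf removal is exact, the same transition occurs at the clustering threshold $\gamma_d$.

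## I. INTRODUCTION

Random constraint satisfaction problems change their structure abruptly as the number $\gamma$ of constraints per variable grows. These changes have long been suspected to govern their computational cost [1].

The structure is best understood for the diluted $p$-spin model, or random $p$-XORSAT. Mézard, Ricci-Tersenghi and Zecchina [2], and independently Cocco, Dubois, Mandler and Monasson [3], described its two transitions by means of leaf removal. At $\gamma_d$ an extensive core survives this procedure and the ground states split into clusters. At $\gamma_c$ the core acquires more equations than variables and the system becomes frustrated. For $p=3$ one has $\gamma_d\simeq0.818$ and $\gamma_c\simeq0.918$. Complete proofs were given in Refs. [4–7].

What these transitions mean for general polynomial algorithms is much less clear. Lower bounds derived from clustering concern restricted classes, such as local or stable algorithms [8]. XORSAT is the usual warning against extending them, because Gaussian elimination is unaffected by $\gamma_d$. The best known exact match between a phase transition and NP-hardness [9] concerns the uniqueness threshold and worst-case graphs.

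Here we keep the hypergraph random, and identify both transitions with changes of complexity under standard worst-case assumptions. First, if the signs of the couplings are arbitrary, the ground state problem passes from polynomial to NP-hard exactly at $\gamma_c$. Second, if the couplings are random and smoothly distributed, exact evaluation of the partition function passes from trivial to #P-hard on average. This happens at $\gamma_c$ for Ising spins, and at $\gamma_d$ for the generalization to $q\ge3$ states defined below. In the second result no part of the input is chosen by an adversary.

Hardness on a prescribed interaction graph is known for nonplanar lattices [10] and for specially constructed codes and factor graphs [11]. With arbitrary local potentials it follows from large graph minors [12]. Graph minors cannot locate $\gamma_c$, since they are present well inside the easy phase. Closer to our setting, Ref. [13] finds the threshold at which a sparse random matrix contains a *fixed* matroid minor. We need subsystems of growing size. Moreover, with $\pm1$ couplings no interaction can be switched off or made rigid, so all configurations outside the subsystem must be controlled.

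The main step, Proposition 3, does this. It shows that above $\gamma_c$ the rest of the core holds a suitable subsystem in place. To pass from worst-case to random couplings we use the method of Lipton and of Cai, Pavan and Sivakumar [14], which Gamarnik and Kızıldağ applied to the Sherrington–Kirkpatrick model [15].

## II. DEFINITION OF THE MODELS AND RESULTS

Throughout, $p\ge3$ and $\gamma$ are fixed. "W.h.p." means with probability tending to one as $N\to\infty$, and $|\cdot|$ is the Hamming weight.

### A. The hypergraph and its core

The hypergraph $H$ has $N$ variables and $M=\lfloor\gamma N\rfloor$ hyperedges, which are independent uniform $p$-subsets. Let $\hat A$ be its $M\times N$ incidence matrix over $\mathbb F_2$. Leaf removal deletes, as long as possible, a hyperedge containing a variable of degree one. What remains, without isolated variables, is the *core*. It has $N_c$ variables, $M_c$ hyperedges and matrix $\hat A_c$. Put

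$$\gamma_d=\min_{\lambda>0}\frac{\lambda}{p(1-e^{-\lambda})^{p-1}} .\tag{1}$$

For $\gamma>\gamma_d$, let $\lambda$ be the largest root of $\lambda=p\gamma(1-e^{-\lambda})^{p-1}$. We use two known results.

**(K1)** [4] For $\gamma<\gamma_d$ the core is empty w.h.p. For $\gamma>\gamma_d$ and fixed $k\ge2$, the number of variables of core degree $k$, divided by $N$, tends in probability to $e^{-\lambda}\lambda^k/k!$. Also

$$N_c/N\to1-(1+\lambda)e^{-\lambda},\qquad M_c/N\to\lambda(1-e^{-\lambda})/p .$$

**(K2)** [6,7] Let $\gamma_c$ be the density at which these two limits coincide. For $\gamma<\gamma_c$ the rows of $\hat A$ are independent w.h.p. For $\gamma>\gamma_c$, $\dim\ker\hat A_c=o(N)$ w.h.p.

### B. Ground states

Write the spins as $\sigma_i=(-1)^{x_i}$ and the couplings as $J_a=(-1)^{y_a}$. The energy counts violated equations:

$$E(x)=\frac12\sum_{a=1}^M\Big(1-J_a\prod_{i\in a}\sigma_i\Big)=|\hat Ax+y|,\qquad E_0=\min_xE(x).$$

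**Theorem 1.** *(i) If $\gamma<\gamma_c$, then w.h.p. Gaussian elimination finds a ground state for every $y$.*

*(ii) Let $\gamma>\gamma_c$ and $\rho>0$. Suppose a randomized polynomial algorithm has the following property for all large $N$. On a set of hypergraphs of probability at least $\rho$, and for every $y$, it returns with probability at least $1/2$ a configuration of energy at most $E_0+N/\log^{40}N$. Then $\mathrm{NP}=\mathrm{RP}$.*

### C. Partition functions

Now let $s_i\in\{0,\dots,q-1\}$, with $q\ge2$ fixed. The functions $e_k(s)=\delta_{s,0}-\delta_{s,k}$, $1\le k<q$, are a basis of the functions of zero mean. Give the hyperedge $a=\{i_1<\dots<i_p\}$ the weight

$$\psi_a=1+\sum_{k_1,\dots,k_p}t_{a;k_1\dots k_p}\,e_{k_1}(s_{i_1})\cdots e_{k_p}(s_{i_p}),$$

and put

$$Z=q^{-N}\sum_s\prod_a\psi_a .$$

These are exactly the weights whose average over any one of their spins is 1. Hence leaf removal does not change $Z$. For $q=2$ we have $\psi_a=1+t_a\prod_{i\in a}\sigma_i$. With $t_a=\tanh\beta J_a$, $Z$ is then the usual $p$-spin partition function divided by $2^N\prod_a\cosh\beta J_a$.

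The parameters $t$ are drawn independently from a fixed density of bounded support and bounded variation, and are rounded down to multiples of $N^{-4}$. Thus $Z$ is rational. We assume that the rounded law can be sampled in polynomial time with exponentially small error. For $q=2$ this includes $t=\tanh\beta J$ with Gaussian $J$, at any rational $\beta>0$.

**Theorem 2.** *Let $\gamma_*=\gamma_c$ if $q=2$, and $\gamma_*=\gamma_d$ if $q\ge3$.*

*(i) If $\gamma<\gamma_*$, then $Z=1$ w.h.p.*

*(ii) Let $\gamma>\gamma_*$ and $\rho>0$. Suppose that for all large $N$ a randomized polynomial algorithm computes $Z$ exactly with probability at least $\rho$, taken over $H$, $t$ and its own random choices. Then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.*

Parts (i) are immediate from (K1) and (K2). For $q=2$ one uses the expansion

$$Z=\sum_{h:\ \hat A^Th=0}\ \prod_at_a^{h_a}\tag{2}$$

over the hyperloops of Ref. [2]. The rest of the paper proves parts (ii).

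## III. ISOLATING A SUBSYSTEM OF THE CORE

This section has four steps: (A) we eliminate the variables of degree two; (B) we show that the core is stiff above $\gamma_c$; (C) we deduce that certain subgraphs behave as separate systems; (D) we construct such subgraphs with a prescribed shape.

### A. The reduced core

Join two core hyperedges if they share a variable of core degree two, and call the connected components *blocks*. Call the core variables of degree at least three *sites*. The bipartite multigraph $G$ has one edge between a site and a block for each hyperedge of the block containing that site. Let $B$ be its block-by-site matrix modulo 2, and let $\bar y_b=\sum_{a\in b}y_a \bmod 2$.

Fix the values $x$ of the sites. The number of violated equations in a block $b$ has parity $(Bx+\bar y)_b$, since each variable of degree two cancels in their sum. Any pattern of violations with this parity can be produced by flipping variables of degree two along a spanning tree of the block. The removed hyperedges can then be satisfied in reverse order. Therefore

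$$\min_{\text{other variables}}E=|Bx+\bar y| .\tag{3}$$

Every $\bar y$ arises from some $y$. Likewise, a hyperloop lies in the core and is a union of blocks, so Eq. (2) becomes

$$Z=\sum_{h:\ B^Th=0}\ \prod_bt_b^{h_b},\qquad t_b=\prod_{a\in b}t_a .\tag{4}$$

Let $L$ be the number of edges of $G$. The *volume* of a vertex set is the sum of its degrees. In the *pairing model*, each vertex receives as many points as its degree, and the $L$ site points are matched uniformly with the $L$ block points. The following lemma is proved in the Appendix.

**Lemma 1.** *Let $\gamma>\gamma_d$ and let $s_N=o(N)$. There is a constant $\epsilon_0>0$ such that (a)–(c) hold w.h.p.*

*(a) Blocks have degree at least 2, all degrees are $O(\log N)$, and $L=\Theta(N)$. For each fixed $D\ge3$, the number $n_D$ of sites of degree $D$ is $\Theta(N)$.*

*(b) At least $\epsilon_0v$ edges leave every vertex set of volume $v\le L$.*

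*(c) Every set of $s\le 3s_N$ vertices spans at most $1.1\,s$ edges.*

*Moreover, (d) an event of probability $o(1)$ in the pairing model, uniformly over degree sequences as in (a), has probability $o(1)$ for $G$.*

### B. Stiffness above $\gamma_c$

For even $p$ all blocks have even degree, so the all-ones vector satisfies $B\mathbf 1=0$.

**Lemma 2.** *Let $\gamma>\gamma_c$. There is $s_N=o(N)$ such that w.h.p. the following holds. If $|Bx|\le2N/\log N$, then either $|x|\le s_N$, or $p$ is even and $|x+\mathbf 1|\le s_N$.*

*Proof.* By a diagonal argument it suffices to prove this with $\eta N$ in place of $s_N$, for each fixed $\eta>0$. By Eq. (3) we may work with core configurations satisfying $|\hat A_cx|\le2N/\log N$.

Let $V_0$ be the variable set of the core of the first $\lfloor\gamma_0N\rfloor$ hyperedges, where $\gamma_c<\gamma_0<\gamma$. This core is contained in the final one. By (K1) we can choose $\gamma_0$ so that $N_c-|V_0|<\eta N/2$ w.h.p. Condition on these hyperedges. By (K2), the number of $x\in\mathbb F_2^{V_0}$ violating at most $2N/\log N$ equations of the smaller core is at most

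$$2^{o(N)}\sum_{j\le2N/\log N}\binom Mj=e^{o(N)} .$$

Fix such an $x$ with at least $\eta N/2$ ones and, if $p$ is even, at least $\eta N/2$ zeros. Each later hyperedge lies in $V_0$ and contains an odd number of ones with probability at least $c(\eta,p)>0$. Indeed, it may consist of $p$ ones if $p$ is odd, or of a single one and $p-1$ zeros if $p$ is even. Such a hyperedge belongs to the final core and is violated.

By the Chernoff bound there are $\Omega(N)$ such hyperedges, except with probability $e^{-\Omega(N)}$. A union bound over the $e^{o(N)}$ configurations finishes the proof. ∎

### C. Isolated subgraphs

A walk is *non-backtracking* if it never uses the same edge twice in succession. Call a subgraph $\Gamma\subset G$ *isolated* if every non-backtracking walk of length at most 16 with both ends in $\Gamma$ uses only edges of $\Gamma$.

Let $W$ be the set of sites of $\Gamma$, and $T$ the set of all blocks adjacent to $W$. Write $x|_W$ for $x$ with its coordinates outside $W$ set to zero.

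**Proposition 3.** *Let $\gamma>\gamma_c$. W.h.p. the following hold for every isolated $\Gamma$ with $|T|\le N/\log N$.*

*(i) For every $\bar y$ supported on $T$ and every $x$, some $\tilde x\in\{0,\ x|_W,\ (x+\mathbf 1)|_W\}$ satisfies $|B\tilde x+\bar y|\le|Bx+\bar y|$.*

*(ii) If $Bx$ is supported on $T$, then $Bx=B\tilde x$ for some $\tilde x$ supported on $W$.*

*Proof.* Take $s_N$ from Lemma 2. We start with the usual count of unique neighbours [16]. Let $x'$ have nonempty support $X$, with $|X|\le s_N$. Let $v$ be the number of blocks joined to $X$ by at least two edges, and let $e\ge2v$ be the number of these edges.

We have $v<2|X|$. Otherwise $X$ and $2|X|$ of these blocks would span at least $4|X|$ edges, against Lemma 1(c). Applying (c) to $X$ and all $v$ blocks now gives $e\le1.1(|X|+e/2)$, that is, $e\le\frac{22}9|X|$. Every other edge at $X$ gives a nonzero coordinate of $Bx'$. Hence

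$$|Bx'|\ge3|X|-e\ge\tfrac59|X| .\tag{5}$$

We claim that if $X$ is also disjoint from $W$, then

$$|(Bx')_T|\le|(Bx')_{T^c}| .\tag{6}$$

Let $G_X$ consist of all edges at $X$. None of them belongs to $\Gamma$. Both sides of Eq. (6) add over the components of $G_X$, so we assume it connected. If it contains $k$ blocks of $T$, it suffices to show that $|Bx'|\ge2k$.

Suppose $k\ge2$. A path of $G_X$ between two blocks of $T$ extends, by one edge at each end, to a non-backtracking walk with both ends in $W$. So the path has length greater than 14. The balls of radius 7 in $G_X$ around the $k$ blocks are therefore disjoint. Each contains sites at distances $1,3,5,7$ from its centre. Thus $|X|\ge4k$, and Eq. (5) gives $|Bx'|\ge2k$.

Suppose $k=1$. If $|X|\ge2$, Eq. (5) gives $|Bx'|>1$. If $X$ is a single site, it has no parallel edges, since they would give a forbidden closed walk of length at most 6 from $W$. Then $|Bx'|\ge3$. This proves Eq. (6).

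We turn to (i). If $|Bx|>2|T|$, then $|Bx+\bar y|>|T|\ge|\bar y|$, and $\tilde x=0$ works. Otherwise Lemma 2 applies. After possibly adding $\mathbf 1$ when $p$ is even, we have $|x|\le s_N$. Write $x=\tilde x+x'$ with $\tilde x=x|_W$. Since $B\tilde x+\bar y$ is supported on $T$, Eq. (6) gives

$$|Bx+\bar y|\ge|B\tilde x+\bar y|-|(Bx')_T|+|(Bx')_{T^c}|\ge|B\tilde x+\bar y| .$$

In case (ii) the same decomposition has $(Bx')_{T^c}=0$, so $Bx'=0$ by Eq. (6). ∎

### D. Drawing a prescribed graph

We connect sites by random walks, an idea of Broder, Frieze and Upfal [17].

**Lemma 4.** *Let $\gamma>\gamma_d$ and fix $D\ge3$. Let $F$ be a simple graph with $n\le N/\log^{39}N$ vertices and degrees at most $D$. A randomized polynomial algorithm does the following w.h.p. over $H$ and its own choices, uniformly in $F$.*

*It discards at most $n/\log N$ edges of $F$, and none if $n\le N^{1/3}$. It assigns to each vertex $u$ a site $\phi(u)$ of degree $D$. To each remaining edge $e=uv$ it assigns a path $P_e$ from $\phi(u)$ to $\phi(v)$ of length $O(\log^2N)$. For every set $F'$ of remaining edges, $\bigcup_{e\in F'}P_e$ is an isolated subdivision of $F'$.*

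By Lemma 1(a), all these subgraphs have $|T|\le N/\log N$.

*Proof.* Let $Q$ be the transition matrix of the lazy random walk on $G$, and let $\tau=\lceil\log^2N\rceil$. Lemma 1(b) and the conductance bound [18] give a constant spectral gap. Hence, w.h.p., for all vertices $u',v'$,

$$Q^\tau(u',v')\ge\frac{d_{v'}}{4L},\tag{7}$$

where $d_{v'}$ is the degree of $v'$.

*Construction.* Choose the $\phi(u)$ independently and uniformly among the sites of degree $D$. Assign distinct edges at $\phi(u)$ to the edges of $F$ at $u$, using a fixed numbering of the points of $\phi(u)$.

For $e=uv$, run non-backtracking random walks of $2\tau$ steps from $\phi(u)$ and from $\phi(v)$, starting with the assigned edges. Call them the *arms*. Join their endpoints $u',v'$ by a lazy walk of $\tau$ steps conditioned on its ends. This can be sampled by computing powers of $Q$. Let $\omega_e$ be the whole walk, and let $U_e$ be the union of all walks of length at most 16 that start on $\omega_e$.

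Keep $e$ if the following conditions hold, and discard it otherwise:

1. $U_e$ is a tree and the two arms are disjoint.
2. $U_e\cup U_f$ is a tree for each edge $f$ adjacent to $e$.
3. $U_e$ and $U_f$ are vertex-disjoint for each edge $f$ disjoint from $e$.

Let $P_e$ be the path from $\phi(u)$ to $\phi(v)$ in the tree $U_e$.

*Isolation.* The segment of $U_e$ connecting the two arms meets them within distance $\tau$ of $u'$ and $v'$. So $P_e$ begins and ends with the assigned edges. By conditions 2 and 3, different paths then meet only at their prescribed common ends.

A non-backtracking walk of length at most 16 from $P_e$ to $P_f$ lies in $U_e$. Therefore $f=e$ or $f$ is adjacent to $e$. The walk is then the unique path between its ends in the tree $U_e\cup U_f$, and so it lies in $P_e\cup P_f$.

*Number of discarded edges.* A *trial walk* from $\phi(u)$ consists of an arm, then $\tau$ unconditioned lazy steps, and then $2\tau$ non-backtracking steps with a uniform first edge.

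Given $G$ and $\phi(u)$, the probability that $\omega_e$ consists of arms $\alpha_1,\alpha_2$ and middle part $\mu$ is

$$\frac{P(\alpha_1)P(\mu)P(\alpha_2)}{n_D\,Q^\tau(u',v')}\le\frac{4L}{n_D}\,P(\alpha_1)P(\mu)\frac{P(\alpha_2)}{d_{v'}},$$

by Eq. (7). Here $P(\alpha_2)$ is the product of $1/(d-1)$ over the interior vertices of $\alpha_2$. So $P(\alpha_2)/d_{v'}$ is the probability of tracing $\alpha_2$ backwards from $v'$. The law of $\omega_e$ is thus at most a constant times that of a trial walk.

By reversibility the same holds starting from $\phi(v)$. Since $F$ is simple, two edges share at most one end. Their joint law is therefore at most a constant times that of two trial walks. These have a common start if the edges are adjacent, and independent starts otherwise.

In the pairing model, generate one or two trial walks and their neighbourhoods by revealing pairs only when needed. This reveals $k=O(\log^{18}N)$ pairs. Each new pair leads to an already seen vertex with probability $O(k\log N/N)$. So, except with probability $O(\log^{37}N/N)$, independent starts are distinct and the revealed graph is a forest with one tree for each start. The same estimate applies to the two arms of one edge.

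On the event (7), the expected number of discarded edges is consequently $O(n^2\log^{37}N/N)$. Markov's inequality and Lemma 1(d) complete the proof. ∎

## IV. HARDNESS OF GROUND STATES

We now prove Theorem 1(ii). Write $\alpha(\cdot)$ for the independence number. By the PCP theorem [19] there are constants $d,a,\epsilon>0$ for which the following is NP-hard: given a graph $F_0$ with $m$ vertices and degrees at most $d$, distinguish $\alpha(F_0)\ge am$ from $\alpha(F_0)\le(a-\epsilon)m$.

### A. The subsystem

Fix an integer $K>1/\epsilon$ and put $D=2Kd+1$. Replace each edge of $F_0$ by $K$ paths of length two. This gives a simple graph $F$ with $n=\Theta(m)$ vertices. Put $N=\lceil n(2\log n)^{39}\rceil$. For large $m$ we have $n\le N/\log^{39}N$ and $N/\log^{40}N=o(m)$.

Sample $H$ and apply Lemma 4. Whenever an edge of $F$ is discarded, delete both ends of the corresponding edge of $F_0$. The remaining induced subgraph $F_1$ misses $o(m)$ vertices. Its isolated vertices can be added to the independent set at the end, so we assume there are none.

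Let $\Gamma$ be the union of the paths belonging to $F_1$. Each edge $uv$ of $F_1$ is represented by $K$ *wires* from $\phi(u)$ to $\phi(v)$. Each wire has an interior site of odd degree, namely its middle site of degree $D$.

Since $\Gamma$ is isolated, a block of $\Gamma$ has exactly two edges to $W$, and any other block of $T$ has exactly one. Take $\bar y$ supported on $T$ and $x$ supported on $W$. A block of the first kind contributes $x_i+x_j+\bar y_b \bmod 2$ to the energy. A block of the second kind contributes a *field term*, equal to $x_i$ or $1-x_i$ according to our choice of $\bar y_b$.

### B. The interaction carried by a wire

Consider a wire from $\phi(u)$ to $\phi(v)$ with interior sites $1,\dots,r$. Write $x_u,x_v$ for the values at its ends, and set $x_0=x_u$ and $x_{r+1}=1-x_v$. Choose $\bar y_b=1$ on the last block of the wire and $\bar y_b=0$ on the others.

At each interior site cancel the field terms in pairs. Up to a constant this leaves $h_ix_i$, where $h_i=0$ at sites of even degree and $h_i=\pm1$ at sites of odd degree. Let the nonzero $h_i$ alternate, starting with $+1$. Then the partial sums $S_j=\sum_{i\le j}h_i$, $0\le j\le r$, lie in $\{0,1\}$ and take both values.

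Summation by parts writes the energy of the wire as

$$\sum_{j=0}^r|x_j-x_{j+1}|+\sum_{i=1}^rh_ix_i=S_rx_{r+1}+\sum_{j=0}^r\big[\,|x_j-x_{j+1}|+S_j(x_j-x_{j+1})\big].$$

A step from 1 to 0 costs $1+S_j$, whose least value is 1. A step from 0 to 1 costs $1-S_j$, whose least value is 0. The minimum over the interior sites is therefore

$$x_ux_v+S_r(1-x_v).\tag{8}$$

### C. End of the proof

Each $\phi(u)$ meets at most $Kd$ wires and so has more than $Kd$ field terms. Changing one of them changes the coefficient of $x_u$ by 2. We can thus compensate the linear terms in Eq. (8) and obtain a total coefficient $-w_u$ with $w_u\in\{K-1,K\}$. This fixes $\bar y$. Up to a constant, the energy minimized over the interior sites is

$$\Phi=K\sum_{uv\in F_1}x_ux_v-\sum_uw_ux_u,\qquad\min\Phi\le-(K-1)\,\alpha(F_1).$$

Run the supposed algorithm on $H$ and a vector $y$ giving $\bar y$. With probability at least $\rho/2-o(1)$ it succeeds and all the events above hold. By Eq. (3) and Proposition 3(i), we then obtain a configuration supported on $W$ with

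$$\Phi\le-(K-1)\,\alpha(F_1)+o(m).$$

Let $I=\{u:x_u=1\}$, and let $e(I)$ be the number of edges it spans. Since $\Phi\ge K(e(I)-|I|)$, deleting one end of each such edge leaves an independent set of size at least

$$|I|-e(I)\ge(1-1/K)\,\alpha(F_0)-o(m).$$

If $\alpha(F_0)\ge am$, this exceeds $(a-\epsilon)m$ for large $m$. We accept only on finding an independent set of that size, so we never accept wrongly. A constant number of repetitions gives $\mathrm{NP}=\mathrm{RP}$. ∎

## V. HARDNESS OF THE PARTITION FUNCTION

We now prove Theorem 2(ii). Fix a prime $\ell\in[N^2,2N^2]$. Since leaf removal is exact, $Z$ is a polynomial in $t$ of degree at most $M_c$. Its coefficients lie in $\mathbb Z[1/q]$, so it can be reduced modulo $\ell$.

We say that a quantity can be *guessed* if a randomized polynomial procedure outputs it with probability bounded below by a positive constant.

### A. From random to prescribed couplings

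We use Sudan's algorithm [20] in the following form. Fix $\delta>0$ and let $d=o(\ell)$. Given a value at each nonzero point of $\mathbb F_\ell$, one can list in polynomial time all polynomials of degree at most $d$ that match at least a fraction $\delta$ of the values. Two such polynomials agree at no more than $d$ points, so for large $\ell$ the list has at most $2/\delta$ members.

**Lemma 5.** *Let $f$ be a polynomial over $\mathbb F_\ell$ in $O(N)$ variables, of degree at most $d=O(N)$. If $f$ can be guessed at a uniform random point, then both $f$ and its homogeneous part of degree $d$ can be guessed at any given point $t^*$.*

*Proof.* Let the success probability be $\delta$, and choose $r$ uniformly. Run the procedure at the points $t^*+zr$, $z\ne0$, each of which is uniform. With probability at least $\delta/2$, at least a fraction $\delta/2$ of the answers is right. Then $z\mapsto f(t^*+zr)$ is on Sudan's list. Pick a random member and return its constant coefficient. For the homogeneous part, use the points $r+zt^*$ and return the coefficient of $z^d$. ∎

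Let $\pi(j)$ be the probability that one rounded parameter equals $jN^{-4}$. Bounded variation gives $\sum_j|\pi(j+1)-\pi(j)|=O(N^{-4})$. So each residue modulo $\ell$ has probability $1/\ell+O(N^{-4})$.

Given a uniform vector of residues, we can thus draw parameters with these residues by rejection sampling. There are $O(N)$ parameters, so their joint law is within $O(1/N)$ of the true one in total variation.

For a set of hypergraphs of probability at least $\rho/2$, the supposed algorithm succeeds with conditional probability at least $\rho/2$. For these hypergraphs, Lemma 5 lets us guess $Z$ and its homogeneous part of degree $M_c$ at any point, modulo $\ell$.

### B. Even subgraphs

Let $F$ be a simple graph with at most $N^{1/3}$ vertices, degrees at most 3 and edge weights $z_e\in\mathbb F_\ell$. Define

$$\mathcal E_F(z)=\sum_{C}\prod_{e\in C}z_e,$$

where $C$ runs over the edge sets with all degrees even. We show that $\mathcal E_F(z)$ can be guessed. Sample $H$, and use Lemma 4 with $D=3$ to obtain an isolated subdivision $\Gamma$ of $F$.

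*The case $q=2$, $\gamma>\gamma_c$.* In Eq. (4) the weights $t_b$ can be chosen freely. Put $t_b=1$ outside $T$, and $t_b=0$ on the blocks of $T$ outside $\Gamma$. On each $P_e$ give one block the weight $z_e$ and the others the weight 1.

By linear duality, the restrictions to $T$ of the vectors in $\ker B^T$ are exactly the vectors orthogonal to all $Bx$ supported on $T$. By Proposition 3(ii), these are the subsets of $T$ that meet each site of $W$ an even number of times. Those consisting of blocks of $\Gamma$ correspond to the even subgraphs of $F$.

Each restriction has the same number $2^k$ of extensions, and $k$ is found by Gaussian elimination. Hence $Z=2^k\mathcal E_F(z)$.

*The case $q\ge3$, $\gamma>\gamma_d$.* The homogeneous part of degree $M_c$ is

$$Z_{\rm top}=\Big\langle\prod_{a\in\rm core}(\psi_a-1)\Big\rangle,$$

where the bracket is the uniform average over spins. Lift each $P_e$ to a path in the incidence graph of the core, crossing each block along a shortest path through its variables of degree two.

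Take the zero-mean functions $f(s)=q\delta_{s,0}-1$ and $g(s)=\delta_{s,1}-\delta_{s,2}$. For a hyperedge off the paths choose $\psi_a-1=\prod_{i\in a}f(s_i)$. For a hyperedge on a path, with path neighbours $i$ and $j$, choose

$$\psi_a-1=\big[f(s_i)f(s_j)+c_a\,g(s_i)g(s_j)\big]\prod_{k\in a\setminus\{i,j\}}f(s_k).$$

Expand the product. A variable of core degree $d\ge2$ contributes a factor $\langle f^{d-k}g^k\rangle$ with $k\le3$. This vanishes for odd $k$, while

$$\langle f^d\rangle=\frac{(q-1)^d+(-1)^d(q-1)}q,\qquad\langle f^{d-2}g^2\rangle=\frac{2(-1)^d}q .\tag{9}$$

Both numbers are nonzero because $q\ge3$. They are also nonzero modulo $\ell$. Indeed, the binomial degrees of $H$ are all $o(\log N)$ w.h.p., so the numerators are smaller than $\ell$ in absolute value. Let $R_d$ be the second number in Eq. (9) divided by the first.

The surviving terms use $g$ along a union of whole paths forming an even subgraph of $F$. Such a subgraph is a disjoint union of cycles, so it has as many vertices as edges. We may therefore assign one factor $R_3$ to each of its edges. This gives

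$$Z_{\rm top}=\mathcal E_F(z)\prod_{i\in\rm core}\langle f^{d_i}\rangle,\qquad z_e=R_3\prod_{a\in P_e}c_a\prod_{i\text{ interior to }P_e}R_{d_i}.$$

The $c_a$ can be chosen to produce any weights $z_e$, and the prefactor is known and nonzero.

### C. From guessing to computing

The last step follows Cai, Pavan and Sivakumar [14]. Put $N=n^6$ and, for $k\le n$, define

$$I_k(u,v)=2^{-k}\sum_{\sigma\in\{\pm1\}^k}\ \prod_{i<j}(u_{ij}+v_{ij}\sigma_i\sigma_j).$$

If all $u_{ij}\ne0$, then $I_k=\mathcal E_{K_k}(v/u)\prod u_{ij}$, where $K_k$ is the complete graph. Replace each vertex of $K_k$ by a path on $k-1$ vertices with edges of weight 1, and attach one original edge to each of them. Even subgraphs correspond bijectively. The new graph has degrees at most 3 and fewer than $N^{1/3}$ vertices.

A uniform point has all $u_{ij}\ne0$ with probability $1-o(1)$. So $I_k$ can be guessed at a uniform point, and by Lemma 5 at every point.

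We now compute $I_k$ at a given point, with $I_1=1$ as the base case. Splitting the sum according to $\sigma_k=\pm\sigma_{k-1}$ expresses $I_k$ as a known linear combination of two values of $I_{k-1}$. Pass a line through the two points. Guess $I_{k-1}$ independently at each point of the line, with a fresh hypergraph each time.

Except with probability $e^{-\Omega(\ell)}$, a constant fraction of the guesses is right. Sudan's algorithm then gives a bounded list containing the restriction of $I_{k-1}$ to the line. The listed polynomials have degree less than $n^2$, so there is a point at which all their values differ. One recursive evaluation of $I_{k-1}$ at that point identifies the right polynomial, and hence both required values.

There is one recursive call at each level. So $I_n$ is computed modulo $\ell$ in polynomial time, with exponentially small error probability. Using the primes in $[N^2,2N^2]$ and the Chinese remainder theorem, we obtain the integer $2^nI_n$ at integer arguments with $O(n)$ digits.

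Given a graph, take $u+v=2$ and $u-v=2^{n+2}$ on its edges, and $(u,v)=(1,0)$ on the other pairs. After dividing by 2 for each edge, the digits of $2^nI_n$ in base $2^{n+1}$ count the spin configurations with each cut size. Counting maximum cuts is #P-hard [21]. Hence $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$. ∎

## VI. CONCLUSION AND DISCUSSION

For the problems studied here, and under the stated complexity assumptions, the range of densities handled by leaf removal or Gaussian elimination cannot be extended by any polynomial algorithm.

The proofs also explain why there are two thresholds. A core is enough to carry an arbitrary graph, and for $q\ge3$ this already makes $Z$ hard. For Ising spins the odd moments of $f$ in Eq. (9) vanish, and only hyperloops contribute. The drawn graph then becomes a separate system only when the core is stiff, which happens at $\gamma_c$.

Two limitations should be kept in mind. The hard signs in Theorem 1 are atypical, and we do not prove that ground states are hard to find for uniformly random $\pm1$ couplings. Theorem 2 concerns fully random samples, but only exact evaluation, and says nothing about approximating the free energy. We also do not know whether the error in Theorem 1 can be raised to a constant times $N$.

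## APPENDIX

In this appendix we prove Lemma 1.

*The pairing model and part (d).* Condition on the removed hyperedges and on the core degrees $d_i$. Leaf removal depends on the core only through these degrees, so all cores with these degrees are equally likely. The core is therefore a uniform pairing of variable points with hyperedge points, conditioned on no variable occurring twice in a hyperedge.

The $d_i$ are dominated by binomial variables, so $\sum_ie^{d_i}$ has mean $O(N)$. Thus $\sum_ie^{d_i}\le CN$ outside an event whose probability is arbitrarily small for large $C$. Under this bound and (K1), the conditioning event has probability bounded below [22]. Events of probability $o(1)$ in the unconditioned pairing thus have probability $o(1)$ for the core.

In the unconditioned pairing, reveal first the partners of the variables of degree two. This determines the blocks, and the remaining points are paired uniformly. So (d) follows once (a) is proved.

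*Part (a).* Put $\kappa=(p-1)\lambda/(e^\lambda-1)$, a decreasing function of $\lambda$. The function minimized in Eq. (1) has logarithmic derivative $(1-\kappa)/\lambda$. The largest root lies to the right of the minimum, so $\kappa<1$.

Explore a block from one hyperedge, revealing one point at a time. By (K1), a fraction $\kappa/(p-1)+o(1)$ of the variable points belongs to variables of degree two. Meeting one creates at most $p-1$ new points to explore. For its first $\delta N$ steps, with $\delta$ small, the exploration is therefore dominated by a subcritical branching process with bounded offspring. As there are only $O(N)$ steps in all, block sizes have a uniform exponential tail. In particular all degrees of $G$ are $O(\log N)$ w.h.p.

An exploration of $O(\log N)$ steps closes two cycles with probability $O(\log^4N/N^2)$. So w.h.p. every block is a tree or has one cycle. A tree block with $k$ hyperedges has degree $(p-2)k+2$. A block with one cycle has degree $(p-2)k$, and $k\ge2$ because no variable occurs twice in a hyperedge. The remaining claims of (a) follow from (K1).

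*Part (b).* Suppose a vertex set has $v_1$ site points and $v_2$ block points. It spans at least $m$ edges with probability at most

$$\binom{v_1}m\binom{v_2}m\Big/\binom Lm .\tag{A1}$$

If it violates (b) and spans $m$ edges, then $1\le m\le L/2$ and $m\le v_1,v_2\le(1+3\epsilon_0)m$.

Let $h$ be the binary entropy in natural units. For $z>0$, the function $(1+z^d)^{1/d}$ decreases with $d$. So the number of sets of sites of volume $v_1$ is at most

$$\inf_{z>0}z^{-v_1}(1+z^3)^{L/3}=e^{Lh(v_1/L)/3}.$$

For blocks the corresponding bound is $e^{Lh(v_2/L)/2}$. We also have

$$h(v_j/L)\le(1+3\epsilon_0)h(m/L),\qquad\binom{v_j}m\le e^{2m\,h(3\epsilon_0)},\qquad\binom Lm\ge\frac{e^{Lh(m/L)}}{\sqrt{8m}},$$

and $Lh(m/L)\ge m\log(L/m)\ge m\log2$. Since $\frac13+\frac12<\frac9{10}$, for small $\epsilon_0$ the expected number of violating sets is at most

$$\sum_{1\le m\le L/2}(m+1)^2\sqrt{8m}\,(m/L)^{m/10}.$$

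This tends to zero by dominated convergence.

*Part (c).* By the exponential tails and Markov's inequality, we may assume $\sum_{v\in G}e^{\theta d_v}\le CN$ for some fixed $\theta>0$. The excluded probability is again arbitrarily small for large $C$.

Use $\binom vm\le\theta^{-m}e^{\theta v}$ and $\binom Lm\ge(L/m)^m$ in Eq. (A1). The expected number of sets of $s$ vertices spanning at least $m=\lfloor1.1s\rfloor+1$ edges is then at most

$$\Big(\frac m{\theta^2L}\Big)^m\frac{(CN)^s}{s!}\le\Big[C'\Big(\frac sN\Big)^{1/10}\Big]^s .$$

The sum over $1\le s\le3s_N$ tends to zero, because $s_N=o(N)$. ∎
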